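\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact risk of minimum norm interpolation without concentration,
under $4+\varepsilon$ marginal moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the risk of the minimum $\ell_2$-norm interpolant, to first order and in any
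dimension, for inputs whose norm and quadratic forms need not concentrate. The covariance
matrix is replaced by a regularized Tyler matrix of the input distribution. We assume that
this matrix exists, that its fixed point equation is stable, and that the marginals of the
normalized input satisfy an $L_q$--$L_2$ equivalence for some $q>4$. Independent
coordinates, a density and a linear model are not required, and the result is false for
$q=4$. The assumptions hold for small-ball designs with $4+\varepsilon$ marginal moments
whenever the Gaussian formula for the same covariance amplifies the noise by a bounded
factor. If that formula tends to zero, such designs overfit benignly in the well-specified
model. If moreover at least two directions are learned, they do so for all misspecified
responses with bounded $4+\varepsilon$ residual moments if and only if one specific
quadratic form concentrates.
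\end{abstract}

\section{Introduction}

A linear predictor can fit noisy data exactly and still predict well. For Gaussian inputs
this phenomenon is understood in detail, and everything is decided by the covariance
matrix and the signal. How much of that theory is a consequence of concentration of
measure? Which feature of the input distribution decides the risk when concentration is
absent?

Bartlett, Long, Lugosi and Tsigler \cite{BLLT} and Tsigler and Bartlett \cite{TB} bounded
the risk of the minimum norm interpolant in terms of effective ranks of the covariance
$\Sigma$. An exact formula is also known \cite{HMRT,CM,MS}. For $N$ samples, define
$\kappa>0$ and $D$ by
\begin{equation}\label{eq:kappa}
D=\Sigma(\Sigma+\kappa I)^{-1},\qquad \tr D=N .
\end{equation}
For a signal $\alpha^*$ and noise variance $\sigma^2$, the excess risk is close to
\begin{equation}\label{eq:gauss}
\frac{\|\kappa(\Sigma+\kappa I)^{-1}\alpha^*\|_\Sigma^2+\sigma^2\tr(D^2)/N}{1-\tr(D^2)/N}.
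\end{equation}
The proofs replace quadratic forms $\ip{X}{BX}$ by their means. This is justified by
independence or by a Hanson--Wright inequality, and the recent local law \cite{MM} rests on
a hypothesis of the same kind. Cheng and Montanari \cite[Remark 3.2]{CM} ask what happens
without it.

Shang \cite{Shang} proposed that benign overfitting should depend on how well the input is
spread, as measured by a small-ball assumption, and not on concentration. Later work gave
bounds up to constant factors under weak moment conditions \cite{LS,GLS}, and for other
norms \cite{ALSS,BS}. Non-universal spectral limits are known for elliptical distributions
and for mixtures \cite{EK,BC,Louart}, where quadratic forms do concentrate once a scale or a
class is fixed. To our knowledge, no published formula for the risk of the interpolant
dispenses with concentration altogether.

We give such a formula. Let $A$ and $W$ solve
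\[
A^{-1}=I+N\,\E\frac{XX^T}{\ip{X}{AX}},\qquad
W=A\Sigma A+N\,\E\Big[\frac{\ip{X}{WX}}{\ip{X}{AX}^2}AXX^TA\Big],
\]
and put $\bar\alpha=NA\,\E[YX/\ip{X}{AX}]$. Suppose that the first equation has a stable
solution, and that the marginals of $X/\ip{X}{AX}^{1/2}$ satisfy an $L_q$--$L_2$
equivalence with $q>4$. For any response with $Y/\ip{X}{AX}^{1/2}\in L_q$,
Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:formula}
\|\hat\alpha-\alpha^*\|_\Sigma^2\approx\|\bar\alpha-\alpha^*\|_\Sigma^2
+N\,\E\Big[(Y-\ip{X}{\bar\alpha})^2\,\frac{\ip{X}{WX}}{\ip{X}{AX}^2}\Big],
\end{equation}
with an explicit error that does not depend on the dimension. In the linear model, under a
further moment condition on $\ip{X}{AX}$, the error in the noise-averaged risk is
multiplicative. The formula therefore stays exact when the risk tends to zero. It can differ
from \eqref{eq:gauss} by an arbitrarily large factor, and it fails for $q=4$.

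The formula also shows how far the proposal of \cite{Shang} goes. Consider small-ball
designs with $4+\varepsilon$ marginal moments for which \eqref{eq:gauss} tends to zero. If
the noise is conditionally centered, overfitting is benign with no concentration at all. If
at least two eigenvalues of $\Sigma$ exceed $\kappa$, then overfitting is benign for every
misspecified response with bounded $4+\varepsilon$ residual moments exactly when
$\ip{X}{(\Sigma+\kappa I)^{-1}X}$ concentrates (Theorem~\ref{thm:shell}).

The closest work is \cite{CM}. We take from it the idea of inserting the samples one at a
time while removing a deterministic matrix, so as to obtain an approximate martingale. We
run this argument in a normalization adapted to the whole distribution. The quadratic forms
that occur are then controlled by the randomness of the \emph{other} samples, and nothing is
needed from the vector at which they are evaluated. The normalization is a population
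version of the regularized Tyler estimator \cite{Tyler,OT,SBP}, related to Forster's radial
isotropic position \cite{Forster}. For sub-Gaussian designs, the mean projection onto the
kernel was computed in \cite{DLLM}. Shamir \cite{Shamir} discovered that interpolation can
converge to a weighted least squares solution, and so be inconsistent under
misspecification, in a model with a fixed number of signal coordinates and nearly
orthogonal tails. The vector $\bar\alpha$ is the general form of his limit.

\subsection{Background and notation}

Let $(X_i,Y_i)_{i=1}^N$ be i.i.d.\ copies of $(X,Y)\in\R^p\times\R$, where $X\neq0$ almost
surely and $p>N$ is arbitrary. The design matrix $\mathbf X$ has rows $X_i^T$, and
$\hat\alpha=\mathbf X^\dagger\mathbf Y$. When $\mathbf X$ has rank $N$, this is the
interpolant of smallest Euclidean norm. If $\Sigma=\E XX^T$ exists and $\alpha^*$ is the
best linear predictor, the excess risk is $\|\hat\alpha-\alpha^*\|_\Sigma^2$.

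We write $|v|$ for the Euclidean norm, $\|v\|_B^2=\ip{v}{Bv}$, $\|B\|$ for the operator
norm and $\preceq$ for the positive semidefinite order. The eigenvalues of $\Sigma$ are
$\lambda_1\ge\lambda_2\ge\cdots$, and $r_k(\Sigma)=\sum_{j>k}\lambda_j/\lambda_{k+1}$. The
projection of $X$ onto the eigenvectors of index larger than $k$ is $X_{>k}$. The letters
$c,C$ denote positive constants that depend only on the parameters in the assumptions, and
never on $N$ or $p$. The symbol $\asymp$ denotes equality up to such constants, for numbers
or in the order $\preceq$.

\subsection{Structure of this paper}

Section~\ref{sec:pre} introduces the normalization and the tools. Section~\ref{sec:main}
states the results and works out an example. Section~\ref{sec:est} proves the main theorem,
which describes the estimation error in an arbitrary quadratic norm. Section~\ref{sec:pred}
deduces the statements on prediction error. Section~\ref{sec:disc} shows that four moments
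are not enough and lists what is not covered.

\section{Preliminaries}\label{sec:pre}

\subsection{Tyler position}

The \emph{Tyler matrix} of $X$ at sample size $N$ is a positive definite solution of
\begin{equation}\label{eq:tyler}
A^{-1}=I+N\,\E\frac{XX^T}{h(X)},\qquad h(x)=\ip{x}{Ax}.
\end{equation}
There is at most one. Indeed, let $A_1,A_2$ be solutions and let $t$ be the least number
with $A_2\preceq tA_1$. Then \eqref{eq:tyler} gives $A_1^{-1}\preceq tA_2^{-1}-(t-1)I$,
which contradicts minimality if $t>1$.

We write $h=h(X)$ and define
\begin{equation}\label{eq:US}
U=\frac{A^{1/2}X}{\sqrt h},\qquad S=N\,\E UU^T=I-A .
\end{equation}
Thus $|U|=1$, $0\preceq S\prec I$ and $\tr S=N$. For every real random variable $g$,
\begin{equation}\label{eq:bessel}
|\E gU|\le N^{-1/2}\|g\|_{L_2}.
\end{equation}
On symmetric matrices, consider the linear maps
\[
\cT(B)=N\,\E\big[\ip{U}{BU}\,UU^T\big],\qquad
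\cR_t=\sum_{j\ge0}t^j\cT^j\quad(0\le t\le1),\qquad \cR=\cR_1 .
\]
The map $\cT$ preserves the order $\preceq$, is self-adjoint for the trace inner product,
and satisfies $\cT(I)=S$. Hence $\|\cT B\|\le\|B\|$. If the series $\cR(I)$ converges and
$\cR(I)\preceq MI$, then
\begin{equation}\label{eq:Rbounds}
\|\cR_tB\|\le M\|B\|,\qquad \cR(S)=\cT(\cR I)\preceq MS .
\end{equation}

\subsection{Restricted inverses and martingales}

Let $\Lambda\succ0$ and let $F$ be a subspace. We denote by $\Lambda^{-1}|_F$ the inverse of
the compression of $\Lambda$ to $F$, extended by zero on $F^\perp$. If $Q=\Lambda^{-1}|_F$,
then
\begin{equation}\label{eq:var}
\ip{v}{Qv}=\max_{\theta\in F}\big(2\ip{v}{\theta}-\|\theta\|_\Lambda^2\big),
\end{equation}
and the maximum is attained at $\theta=Qv$. So $Q$ increases with $F$ and decreases with
$\Lambda$. If $u\notin F^\perp$, then
\begin{equation}\label{eq:rankone}
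\Lambda^{-1}|_{F\cap u^\perp}=Q-\frac{Quu^TQ}{\ip{u}{Qu}} .
\end{equation}

For martingale differences $\Delta_j$ with values in a Euclidean space and $s\ge2$, the
inequalities of Burkholder and Minkowski give the dimension-free bound
\begin{equation}\label{eq:burk}
\Big\|\sum_j\Delta_j\Big\|_{L_s}^2\le C_s\sum_j\|\Delta_j\|_{L_s}^2 .
\end{equation}
We also use Gronwall's lemma: if $x_m\le a+(C/N)\sum_{j<m}x_j$ for $0\le m\le N$, then
$x_m\le e^Ca$. Symmetrization, contraction and the bounded differences inequality can be
found in \cite{BLM}.

\subsection{Small Ball Method}

The small ball method of \cite{KM,Mendelson} is used in Section~\ref{sec:kernel}, where the
Paley--Zygmund inequality is enough to run it. To verify the hypotheses of the main theorem
for concrete designs, we use the following condition from \cite{MP}. It is the assumption
of \cite{Shang}, required here at every scale $\varepsilon$.

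\begin{definition}
A random vector $Z\in\R^p$ satisfies the \emph{small ball assumption} (SBA) with constant
$\cL$ if
\[
\PP\big(|P_FZ-z|\le\varepsilon\sqrt k\big)\le(\cL\varepsilon)^k
\]
for all $1\le k<p$, all $k$-dimensional subspaces $F$, all $z$ and all $\varepsilon>0$.
Here $P_F$ is the orthogonal projection onto $F$.
\end{definition}

For example, let $Z_0$ be any random vector and $g$ an independent standard Gaussian
vector. Then $\sqrt{1-\delta^2}Z_0+\delta g$ satisfies SBA with $\cL=\sqrt e/\delta$. So
SBA does not imply any concentration.

\begin{Lemma}\label{lem:neg}
Let $Z$ satisfy SBA, let $s\ge1$, and suppose that $k=\lceil2s\rceil+1<p$. If $B\succeq0$
and $\tr B\ge k\|B\|>0$, then $\|\tr B/\ip{Z}{BZ}\|_{L_s}\le C(s,\cL)$.
\end{Lemma}

\begin{proof}
The matrix $kB/\tr B$ has trace $k$ and spectrum in $[0,1]$, so it is a convex combination
of orthogonal projections of rank $k$. By convexity of $x\mapsto x^{-s}$, it suffices to
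bound $\E(k/|P_FZ|^2)^s$ for $\dim F=k$. This follows from
$\PP(k/|P_FZ|^2\ge u)\le\cL^ku^{-k/2}$.
\end{proof}

\section{Main Result}\label{sec:main}

We assume that the Tyler matrix exists and that the following two conditions hold.
\begin{itemize}
\item[(A1)] \emph{Marginal moments.} There are $q>4$ and $K\ge1$ such that
$\|\ip{U}{v}\|_{L_q}\le K\|\ip{U}{v}\|_{L_2}$ for all $v\in\R^p$.
\item[(A2)] \emph{Stability.} $\cR(I)\preceq MI$ for some $M\ge1$.
\end{itemize}
Condition (A2) keeps $N$ away from an interpolation peak. Its counterpart in
\eqref{eq:gauss} is a denominator bounded away from zero. By (A1) and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:weight}
N\,\E[g\,UU^T]\preceq K^2\|g\|_{L_2}\,S
\end{equation}
for every real random variable $g$. Take $g=\ip{U}{SU}$, which lies in $[0,1]$ and has mean
$\tr(S^2)/N$. This shows that stability is automatic when $\tr(S^2)/N$ is small:
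\begin{equation}\label{eq:auto}
\tr(S^2)\le\frac{N}{4K^4}\quad\Longrightarrow\quad\cT(S)\preceq\frac S2
\quad\Longrightarrow\quad\text{(A2) holds with }M=3 .
\end{equation}

The error will be measured by an arbitrary matrix $H\succeq0$. Put $H_A=A^{1/2}HA^{1/2}$
and $W=A^{1/2}\cR(H_A)A^{1/2}$. Equivalently, $W$ is the unique symmetric solution of
\begin{equation}\label{eq:W}
W=AHA+N\,\E\Big[\frac{\ip{X}{WX}}{h^2}AXX^TA\Big].
\end{equation}
When $Y/\sqrt h\in L_q$, define
\begin{gather*}
\bar\alpha=NA\,\E\frac{YX}{h}
=\operatorname*{argmin}_{\alpha}\Big\{|\alpha|^2+N\,\E\frac{(Y-\ip{X}{\alpha})^2}{h}\Big\},\\
\tau=\sqrt N\,\Big\|\frac{Y-\ip{X}{\bar\alpha}}{\sqrt h}\Big\|_{L_q}.
\end{gather*}

\begin{thm}\label{thm:main}
Suppose that the Tyler matrix exists and that \textup{(A1)} and \textup{(A2)} hold. There
are $c=c(q)>0$, $C=C(q,K,M)$ and an event $\Omega$, determined by $\mathbf X$, such that
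$\PP(\Omega)\ge1-CN^{1-q/4}$, the matrix $\mathbf X$ has rank $N$ on $\Omega$, and the
following statements hold for every $H\succeq0$.
\begin{itemize}
\item[(a)] For every $i$, the ratio
$\ell_i=\operatorname{dist}^2(X_i,\operatorname{span}\{X_j:j\ne i\})/h(X_i)$ satisfies
$\E\one_\Omega|\ell_i-1|^{q/2}\le CN^{-q/4}$.
\item[(b)] If $Y/\sqrt h\in L_q$, then for every $\beta\in\R^p$,
\begin{multline*}
\E\one_\Omega\bigg|\|\hat\alpha-\beta\|_H^2-\|\bar\alpha-\beta\|_H^2
-N\,\E\Big[(Y-\ip{X}{\bar\alpha})^2\frac{\ip{X}{WX}}{h^2}\Big]\bigg|\\
\le\frac{C}{\sqrt N}\Big(\|\bar\alpha-\beta\|_H^2+\tau^2\|H_A\|\Big).
\end{multline*}
\item[(c)] If $\E[Y|X]=0$ and $\E[Y^2|X]=\sigma^2(X)$, with $\sigma(X)/\sqrt h\in L_q$, then
\begin{multline*}
\E\one_\Omega\bigg|\E\big[\|\hat\alpha\|_H^2\,\big|\,\mathbf X\big]
-N\,\E\Big[\sigma^2(X)\frac{\ip{X}{WX}}{h^2}\Big]\bigg|\\
\le CN^{-c}\,\Big\|\frac{\sigma(X)}{\sqrt h}\Big\|_{L_q}^2\tr(H_AS).
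\end{multline*}
\end{itemize}
\end{thm}

Part (a) explains the matrix $A$: with high probability, every sample lies at distance
$(1+o(1))\sqrt{h(X_i)}$ from the span of the others. Part (c) refines (b) for the noise,
since $\tr(H_AS)$ can be far smaller than $N\|H_A\|$. Nothing in the theorem changes if
$(X,Y)$ is multiplied by a nonzero random scalar. In particular, $X$ need not have any
finite moment.

For the excess risk we take $H=\Sigma$. The error becomes multiplicative if $h$ has a
typical order of magnitude, in the following sense.
\begin{itemize}
\item[(A3)] $\|h\|_{L_2}\,\|1/h\|_{L_{q/2}}\le K$.
\end{itemize}

\begin{cor}\label{cor:risk}
Suppose that the Tyler matrix exists and that \textup{(A1)--(A3)} hold. Let
$Y=\ip{X}{\alpha^*}+\xi$, where $\E[\xi|X]=0$ and $\E[\xi^2|X]=\sigma^2$ is constant. Let
$W$ solve \eqref{eq:W} with $H=\Sigma$, and put
\[
\mathsf R=\ip{\alpha^*}{W\alpha^*}+N\sigma^2\,\E\frac{\ip{X}{WX}}{h^2}.
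\]
Then, with probability at least $1-CN^{-c}$,
\[
\Big|\E\big[\|\hat\alpha-\alpha^*\|_\Sigma^2\,\big|\,\mathbf X\big]-\mathsf R\Big|
\le CN^{-c}\,\mathsf R .
\]
Moreover, $\mathsf R\asymp\|A\alpha^*\|_\Sigma^2+\sigma^2\tr((I-A)^2)/N$.
\end{cor}

Under these assumptions, benign overfitting is thus characterized by the Tyler matrix, with
no truncation index. The next theorem gives conditions that do not mention $A$. Recall
$\kappa$ and $D$ from \eqref{eq:kappa}.

\begin{thm}\label{thm:designs}
Let $X=\Sigma^{1/2}Z$, where $\Sigma\succ0$, $\E ZZ^T=I$, and
$\|\ip{Z}{v}\|_{L_{q_0}}\le K_0|v|$ for all $v$ and some $q_0>4$. Assume one of the
following.
\begin{itemize}
\item[(i)] $Z$ satisfies SBA with constant $\cL$, and $\tr(D^2)\le(1-\gamma)N$ for some
$\gamma>0$.
\item[(ii)] For some $k\le\delta N$ we have $r_k(\Sigma)\ge N/\delta$ and
$|X_{>k}|^2\ge\cL^{-1}\sum_{j>k}\lambda_j$ almost surely. Here $\delta=\delta(K_0,\cL)>0$
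is a sufficiently small constant.
\end{itemize}
Fix $4<q<q_0$. For $N\ge N_0$, the Tyler matrix exists and \textup{(A1)--(A3)} hold. The
constants $N_0,K,M$ depend only on $q,q_0,K_0,\cL$ and, in case \textup{(i)}, on $\gamma$.
\end{thm}

Case (i) allows every spectrum for which the variance term of \eqref{eq:gauss} is
$O(\sigma^2)$. Case (ii) allows discrete inputs and asks only for a lower bound on one
norm.

The last result concerns a sequence of problems indexed by $N$. We call the overfitting
\emph{benign} if $\|\hat\alpha-\alpha^*\|_\Sigma\to0$ in probability.

\begin{thm}\label{thm:shell}
Let the designs be as in Theorem~\ref{thm:designs}\textup{(i)}, with fixed $q_0,K_0,\cL$.
Suppose that
\[
\tr(D^2)/N\to0,\qquad\|\kappa(\Sigma+\kappa I)^{-1}\alpha^*\|_\Sigma\to0 .
\]
Fix $4<q_1<q_0$. Call $Y=\ip{X}{\alpha^*}+\zeta$ admissible if $\E\zeta X=0$ and
$\|\zeta\|_{L_{q_1}}\le1$. For every sequence of admissible responses,
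\begin{equation}\label{eq:limit}
\|\hat\alpha-\alpha^*\|_\Sigma^2=\Big\|NA\,\E\frac{\zeta X}{h}\Big\|_\Sigma^2+o_{\PP}(1).
\end{equation}
In particular, overfitting is benign whenever $\E[\zeta|X]=0$. If in addition
$\lambda_2\ge\kappa$, then overfitting is benign for every sequence of admissible responses
if and only if
\begin{equation}\label{eq:shell}
\frac1N\ip{X}{(\Sigma+\kappa I)^{-1}X}\to1\quad\text{in probability}.
\end{equation}
\end{thm}

\subsection{Example}\label{sec:example}

If one formally replaces $h$ and $\ip{X}{WX}$ by their means, then \eqref{eq:tyler} gives
$A=\kappa(\Sigma+\kappa I)^{-1}$, and $\mathsf R$ reduces to \eqref{eq:gauss}. Here is a
case where the equations can be solved by hand and that replacement is wrong.

Split $\R^p$ into orthogonal blocks of dimensions $p_j$. With probability $\pi_j$, let $X$
be uniform on the sphere of radius $a_j$ in block $j$. Keep the finitely many positive
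numbers $\pi_j,a_j$ fixed, and suppose that $\rho_j=\pi_jN/p_j\le1-\gamma$. On block $j$ we
have $A=(1-\rho_j)I$, and $\cT$ multiplies the projection onto this block by $\rho_j$.
Conditions (A1)--(A3) hold, and for $\alpha^*=0$,
\[
\mathsf R=\sigma^2\sum_j\pi_j\frac{\rho_j}{1-\rho_j}.
\]
This does not depend on the radii, although $\Sigma$ does. Take $\pi_1=\pi_2=1/2$, $p_1=N$,
$p_2/N\to\infty$, $a_1=a<1$ and $a_2=1$. Then $\mathsf R\to\sigma^2/2$ for every $a$. On
the other hand, $2N\kappa\ge1-o(1)$, so $\tr(D^2)/N\le a^4+o(1)$. The Gaussian prediction
\eqref{eq:gauss} is therefore at most $\sigma^2a^4/(1-a^4)+o(1)$, which is arbitrarily
small.

\section{Estimation Error}\label{sec:est}

In this section we prove Theorem~\ref{thm:main}. We may assume that $N$ is large, since
otherwise $\Omega=\emptyset$ will do. The proof has three parts. First, we connect
$\bar\alpha$ to $\hat\alpha$ by a process that is almost a martingale as long as certain
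inverses stay bounded. Second, we bound these inverses by the small ball method. Third, we
read off the risk.

\subsection{From the population to the sample}\label{sec:flow}

In this subsection, $U$ is any random unit vector that satisfies (A1) and
$S=N\E UU^T\prec I$. Let $y\in L_q$ be a real random variable, jointly distributed with
$U$, and put $\tau=\sqrt N\|y\|_{L_q}$. Let $(U_i,y_i)$ be i.i.d.\ copies of $(U,y)$. The
symbols $\E'$ and $\|\cdot\|'_s$ denote the expectation and the $L_s$ norm with respect to a
fresh copy $(U,y)$ only.

Fix a threshold $L\ge1$ and a set $J\subset\{1,\dots,N\}$ of at most two indices, which
will be left out. Define
\begin{gather*}
\Lambda_m=I-\tfrac mNS,\qquad F_m=\{U_i:i\le m,\ i\notin J\}^\perp,\\
R_m=\Lambda_m^{-1}|_{F_{m-1}},\qquad d_m=\ip{U_m}{R_mU_m}.
\end{gather*}
Let $\chi_m$ be the indicator of the event that $\|R_j\|\le L$ for all $j\le m$ and
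$d_j\ge1/2$ for all $j<m$ outside $J$. Both $R_m$ and $\chi_m$ are determined by the first
$m-1$ samples. Put $\omega_m(u)=1/\ip{u}{R_mu}$ if $m\notin J$ and $\ip{u}{R_mu}\ge1/2$, and
$\omega_m(u)=0$ otherwise. Starting from $\varphi_0=0$, define
\begin{equation}\label{eq:flow}
\begin{aligned}
\psi_m&=\varphi_{m-1}-\chi_mR_m\E'\big[(y-\ip{U}{\varphi_{m-1}})U\big],\\
\varphi_m&=\psi_m+\chi_m\,\omega_m(U_m)\,(y_m-\ip{U_m}{\psi_m})\,R_mU_m .
\end{aligned}
\end{equation}
This process does not depend on the samples indexed by $J$.

To interpret it, let $\Phi_m(\varphi)=\|\varphi\|_{\Lambda_m}^2+2m\ip{\E yU}{\varphi}$. Then
\[
\tfrac12\nabla(\Phi_m-\Phi_{m-1})(\varphi)=\E'[(y-\ip{U}{\varphi})U].
\]
So the first line of \eqref{eq:flow} is an exact Newton step along $F_{m-1}$, and the second
line imposes one more constraint. By induction, as long as no truncation has occurred,
\begin{equation}\label{eq:min}
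\varphi_m=\operatorname{argmin}\big\{\Phi_m(\varphi):\ \ip{U_i}{\varphi}=y_i
\text{ for } i\le m,\ i\notin J\big\},
\end{equation}
and $\psi_m$ solves the same problem without the $m$-th constraint.

We write $\varphi_m^v,\psi_m^v$ for the process with $y=-\ip{U}{v}$. For this choice
$\tau\le K\|v\|_S$. Comparing \eqref{eq:min} with \eqref{eq:var} at $\theta=v+\varphi$, we
find that, before truncation,
\begin{equation}\label{eq:Qv}
R_mv=v+\psi_m^v,\qquad(\Lambda_m^{-1}|_{F_m})\,v=v+\varphi_m^v .
\end{equation}
In particular, the first identity holds whenever $\chi_m=1$.

\begin{prop}\label{prop:flow}
Under \textup{(A1)}, the following hold for all $m\le N$ and all unit vectors $v,w$, with
$C=C(q,K,L)$.
\begin{itemize}
\item[(i)] $\|\varphi_m\|_{L_q}\le C\tau$.
\item[(ii)] $\E|\ip{w}{\varphi_m}|\le C\tau/\sqrt N$ and
$\|\ip{w}{\varphi_m^v}\|_{L_{q/2}}\le C/\sqrt N$.
\item[(iii)] $\PP(\chi_m=1,\ d_m<1/2)\le CN^{-q/4}$.
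\end{itemize}
Suppose that \textup{(A2)} holds as well, and put
$\Pi_t(B)=tN\,\E[y^2\ip{U}{\cR_t(B)U}]$. Then for every symmetric $B$, with $C=C(q,K,L,M)$,
\begin{itemize}
\item[(iv)] $\E\,\chi_m\big|\ip{\varphi_m}{B\varphi_m}-\Pi_{m/N}(B)\big|
\le C\tau^2\|B\|/\sqrt N$.
\end{itemize}
\end{prop}

\begin{proof}
Put $a_m=\chi_m(\tau+|\varphi_{m-1}|)$ and $e_m=y-\ip{U}{\psi_m}$. By \eqref{eq:bessel} and
(A1),
\begin{equation}\label{eq:basic}
|\psi_m-\varphi_{m-1}|\le Ca_m/N,\qquad\chi_m\|e_m\|'_q\le Ca_m/\sqrt N .
\end{equation}
For the process $\varphi^v$ with $|v|=1$, \eqref{eq:Qv} gives the deterministic bound
$a_m\le K+L+1$.

Write $\varphi_m-\varphi_{m-1}=b_m+\Delta_m$, where $b_m$ is the conditional mean given the
past. Then
\[
b_m=\chi_mR_m\Big(\E'\big[(\omega_m(U)-1)e_mU\big]-\tfrac1NS(\psi_m-\varphi_{m-1})\Big).
\]

\emph{Proof of (i).} Since $0\le\omega_m\le2$ and $|U|=1$, \eqref{eq:bessel} and
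\eqref{eq:basic} show that $|b_m|\le Ca_m/N$, and that $\Delta_m$ has conditional $L_q$
norm at most $Ca_m/\sqrt N$. By \eqref{eq:burk},
\[
\|\varphi_m\|_{L_q}^2\le\frac CN\sum_{j<m}\big(\tau^2+\|\varphi_j\|_{L_q}^2\big),
\]
and Gronwall's lemma applies.

\emph{Proof of (ii) and (iii).} Let $w$ be any vector determined by the past. By (A1),
$\chi_m\|\ip{R_mw}{U}\|'_q\le KL|w|/\sqrt N$. By H\"older's inequality, $\ip{w}{\Delta_m}$
therefore has conditional $L_{q/2}$ norm at most $C|w|a_m/N$.

For $m\notin J$ we have $|\omega_m(u)-1|\le2|\ip{u}{R_mu}-1|$ for every $u$. With
$\delta_m=\chi_m\|\ip{U}{R_mU}-1\|'_2$, H\"older's inequality with exponents $2,4,4$ gives
\begin{equation}\label{eq:drift}
|\ip{w}{b_m}|\le\frac{C|w|a_m}{N}\Big(\delta_m+\frac1N\Big)\qquad(m\notin J).
\end{equation}
For the at most two indices in $J$ we use $|b_m|\le Ca_m/N$ instead.

Let $u_m=\sup_{|v|=|w|=1}\|\ip{w}{\varphi_m^v}\|_{L_{q/2}}$. The fresh copy $U$ is a unit
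vector independent of the past. So we may condition on it and apply \eqref{eq:Qv} and
\eqref{eq:basic} with $v=U$. Since $q/2\ge2$,
\begin{equation}\label{eq:close}
\|\delta_m\|_{L_{q/2}}\le\big\|\chi_m(\ip{U}{R_mU}-1)\big\|_{L_{q/2}}\le u_{m-1}+C/N .
\end{equation}
This is the step that replaces concentration of quadratic forms. Combining
\eqref{eq:burk}, \eqref{eq:drift}, \eqref{eq:close} and the deterministic bound on $a_m$,
we get
\[
u_m\le\frac C{\sqrt N}+\frac CN\sum_{j<m}u_j .
\]
Hence $u_m\le C/\sqrt N$, which is the second bound in (ii). Statement (iii) follows from
\eqref{eq:close} and Markov's inequality. For general $y$, (i) and \eqref{eq:close} give
$\E a_m\delta_m\le C\tau/\sqrt N$. The first bound in (ii) now follows from \eqref{eq:burk}
and \eqref{eq:drift}.

\emph{Proof of (iv).} Assume that $\|B\|\le1$ and write $B_t=\cR_tB$. Since
$\frac{d}{dt}\cR_t=\cR_t\cT\cR_t$,
\begin{equation}\label{eq:ode}
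\frac{d}{dt}\Pi_t(B)=N\,\E[y^2\ip{U}{B_tU}]+\Pi_t(\cT B_t).
\end{equation}
By \eqref{eq:Rbounds}, the first two derivatives of $t\mapsto\Pi_t(B)$ are $O(\tau^2)$.
Define the error process
\[
\cE_m(B)=\ip{\varphi_m}{B\varphi_m}
-\sum_{j\le m}\chi_j\big(\Pi_{j/N}(B)-\Pi_{(j-1)/N}(B)\big).
\]
On $\{\chi_m=1\}$ the sum equals $\Pi_{m/N}(B)$. On $\{\chi_m=0\}$ the increment
$\cE_m-\cE_{m-1}$ vanishes.

Put $g=\psi_m-\varphi_{m-1}$ and $k=\varphi_m-\psi_m$. The increment of
$\ip{\varphi_m}{B\varphi_m}$ is
\[
2\ip{B\varphi_{m-1}}{g+k}+\ip{g+k}{B(g+k)} .
\]
By (A1) and \eqref{eq:basic}, its conditional $L_2$ norm is at most $Ca_m^2/N$. By (i), the
martingale part of $\cE_m(B)$ thus has $L_2$ norm at most $C\tau^2/\sqrt N$. Each index in
$J$ contributes $O(a_m^2/N)$ to the predictable part.

Now let $m\notin J$, $\chi_m=1$ and $t=(m-1)/N$. Both $g$ and the conditional mean of $k$
have norm $O(a_m/N)$. By \eqref{eq:drift}, the conditional mean of the increment above is
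\[
\E'\big[\omega_m(U)^2e_m^2\ip{R_mU}{BR_mU}\big]
+O\Big(\frac{a_m^2}{N}\Big(\delta_m+\frac1N\Big)\Big).
\]
Let $\eta_m=\chi_m\|\ip{R_mU}{BR_mU}-\ip{U}{B_tU}\|'_2$. We have $\|e_m^2\|'_2\le Ca_m^2/N$.
So, at a cost $O(a_m^2(\delta_m+\eta_m+1/N)/N)$, the main term may be replaced by
\begin{multline*}
\E'\big[(y-\ip{U}{\varphi_{m-1}})^2\ip{U}{B_tU}\big]\\
=\E[y^2\ip{U}{B_tU}]-2\ip{w_m}{\varphi_{m-1}}
+\tfrac1N\ip{\varphi_{m-1}}{\cT(B_t)\varphi_{m-1}} .
\end{multline*}
Here $w_m=\E[y\ip{U}{B_tU}U]$ is deterministic, and $|w_m|\le M\tau/N$ by
\eqref{eq:bessel}. Comparing with \eqref{eq:ode}, we find that for $m\notin J$ the
conditional mean of $\cE_m(B)-\cE_{m-1}(B)$ is
\begin{equation}\label{eq:errrec}
\chi_m\Big(\frac1N\cE_{m-1}(\cT B_t)-2\ip{w_m}{\varphi_{m-1}}\Big)
+O\Big(\frac{a_m^2}{N}\Big(\delta_m+\eta_m+\frac1N\Big)\Big).
\end{equation}

We first apply this to the processes $\varphi^v$ with $|v|=1$. Let $z_m$ be the supremum
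of $\|\cE_m(B)\|_{L_2}$ over these processes and over $\|B\|\le1$. For $y=-\ip{U}{v}$,
\begin{equation}\label{eq:Piv}
\Pi_t(B)=t\ip{v}{\cT(B_t)v}=\ip{v}{(B_t-B)v}.
\end{equation}
By \eqref{eq:Qv} and \eqref{eq:basic}, on $\{\chi_m=1\}$ we therefore have
\[
\ip{R_mv}{BR_mv}-\ip{v}{B_tv}=2\ip{Bv}{\varphi_{m-1}^v}+\cE_{m-1}(B)+O(1/N).
\]
Conditioning on $v=U$ as before, we obtain $\|\eta_m\|_{L_2}\le z_{m-1}+C/\sqrt N$. Since
$a_m$ is bounded and $\|\cT B_t\|\le M$, \eqref{eq:errrec} and (ii) give
\[
z_m\le\frac C{\sqrt N}+\frac CN\sum_{j<m}z_j .
\]
Hence $z_m\le C/\sqrt N$ and $\|\eta_m\|_{L_2}\le C/\sqrt N$.

The variables $\delta_m$ and $\eta_m$ do not depend on $y$. For general $y$, (i) and the
Cauchy--Schwarz inequality give $\E a_m^2(\delta_m+\eta_m)\le C\tau^2/\sqrt N$. We use
\eqref{eq:errrec} once more and apply Gronwall's lemma to $\sup_{\|B\|\le1}\E|\cE_m(B)|$.
This proves (iv).
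\end{proof}

\subsection{Lower bound on the kernel of the design}\label{sec:kernel}

We return to the setting of Theorem~\ref{thm:main}. The matrix $\Lambda_N=A$ may have
arbitrarily small eigenvalues. The next lemma shows that the kernel of the design avoids
them, even before all the samples have been used.

\begin{Lemma}\label{lem:kernel}
Under \textup{(A1)} and \textup{(A2)} there are $\gamma_0\in(0,1)$ and $L_0\ge1$, depending
only on $K$ and $M$, with the following property. Let $N$ be large and put
$n_0=\lceil(1-\gamma_0)N\rceil$. With probability at least $1-2e^{-cN}$, every $\theta$
orthogonal to $U_1,\dots,U_{n_0}$ satisfies $\|\theta\|_A^2\ge|\theta|^2/L_0$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the Tyler position for a smaller sample.} For symmetric $G$ with
$A+G\succ0$, let
\[
\Psi(G)=\E\frac{UU^T}{\ip{U}{(A+G)^{-1}U}} .
\]
This map is continuous and increasing, and $N\Psi(S)=S$. Put $\Gamma=\cR(S)$, so that
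$0\preceq\Gamma\preceq MI$ and $\cT\Gamma=\Gamma-S$. Let $\varepsilon=1/(4M^2)$ and
$G_0=S-\varepsilon\Gamma$. Then
\[
(A+G_0)^{-1}=(I-\varepsilon\Gamma)^{-1}\preceq I+\varepsilon\Gamma+\tfrac\varepsilon2I .
\]
Using $1/(1+x)\ge1-x$, we get
\[
N\Psi(G_0)\succeq S-\varepsilon\cT\Gamma-\tfrac\varepsilon2S
=(1+\tfrac\varepsilon2)S-\varepsilon\Gamma .
\]
So $N'=\lceil N/(1+\varepsilon/2)\rceil$ satisfies $N'\Psi(G_0)\succeq G_0$ and
$N'\Psi(S)\preceq S$. The iterates of $N'\Psi$ started at $G_0$ therefore increase to a
fixed point $G'$ with $G_0\preceq G'\preceq S$.

The matrix $\Theta=A+G'$ lies between $\frac34I$ and $I$. Define
\[
U'=\frac{\Theta^{-1/2}U}{|\Theta^{-1/2}U|},\qquad S'=N'\,\E U'U'^T,\qquad
A'=I-S'=\Theta^{-1/2}A\Theta^{-1/2}.
\]
Then $S'\prec I$, and $U'$ satisfies (A1) with constant $2K$. By the change of variables
$\theta\mapsto\Theta^{1/2}\theta$, it suffices to prove the lemma with $A'$ and $U'_i$ in
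place of $A$ and $U_i$. Set $\gamma_0=\varepsilon/6$. For large $N$ we have
$n_0-N'\ge\gamma_0N$.

\emph{Step 2: a bound on the trace.} Let $\eta\in(0,1)$ be a constant to be chosen. Put
\[
m=\lfloor(1-\eta)N'\rfloor,\quad F=\{U'_1,\dots,U'_m\}^\perp,\quad
\Lambda'=I-\tfrac m{N'}S',\quad Q=\Lambda'^{-1}|_F .
\]
Apply Proposition~\ref{prop:flow} to $U'$ and $N'$, with $J=\emptyset$ and $L=1/\eta$. Up to
time $m$, the condition $\|R_j\|\le L$ holds automatically. By \eqref{eq:Qv}, (ii) and
(iii), every unit vector $v$ satisfies
\[
\E\ip{v}{Qv}\le1+C_\eta\big(N^{-1/2}+N^{1-q/4}\big)\le2
\]
for large $N$. Hence $\E\tr(S'Q)\le2N$. By \eqref{eq:rankone}, changing one sample changes
$\tr(S'Q)$ by at most $1/\eta$. The bounded differences inequality gives $\tr(S'Q)\le3N$
with probability at least $1-e^{-2\eta^2N}$.

\emph{Step 3: the small ball method.} Condition on the first $m$ samples, and suppose that
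$\tr(S'Q)\le3N$. Consider the set
\[
\mathcal K=\{\theta\in F:\ \|\theta\|_{S'}=1,\ \|\theta\|_{A'}^2\le\eta\}.
\]
For large $N$ we have $\Lambda'\preceq A'+2\eta S'$. Hence
$\ip{x}{\theta}\le(3\eta\ip{x}{Qx})^{1/2}$ for all $x$ and all $\theta\in\mathcal K$.

Let $V_1,\dots,V_n$ be the next $n=\lceil\gamma_0N\rceil$ copies of $V=\sqrt{N'}U'$. Note
that $m+n\le n_0$. For independent random signs $\epsilon_i$,
\[
\E\sup_{\theta\in\mathcal K}\frac1n\sum_{i\le n}\epsilon_i\ip{V_i}{\theta}
\le\Big(\frac{3\eta\tr(S'Q)}{n}\Big)^{1/2}\le3\sqrt{\eta/\gamma_0}.
\]
Let $f(x)=\min(|x|,1)$. By the Paley--Zygmund inequality,
$\E f(\ip{V}{\theta})\ge c_0:=1/(4(2K)^4)$ on $\mathcal K$. Choose $\eta$ so that
$6\sqrt{\eta/\gamma_0}\le c_0/3$. By symmetrization, contraction and bounded differences,
with probability at least $1-e^{-cN}$,
\[
\inf_{\theta\in\mathcal K}\frac1n\sum_{i\le n}f(\ip{V_i}{\theta})\ge\frac{c_0}{3}.
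\]
On this event, no element of $\mathcal K$ is orthogonal to all the $V_i$. So every $\theta$
orthogonal to $U'_1,\dots,U'_{n_0}$ satisfies $\|\theta\|_{A'}^2\ge\eta\|\theta\|_{S'}^2$.
Since $A'+S'=I$, this gives $|\theta|^2\le(1+1/\eta)\|\theta\|_{A'}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $L=\max(L_0,2/\gamma_0)$. Let $\Omega_1$ be the event that $\|R_m\|\le L$ for all
$m\le N$ and all $J$ with $|J|\le2$. For $m\le n_0+2$ the bound follows from
$\Lambda_m\succeq(\gamma_0/2)I$. For larger $m$ we use $\Lambda_m\succeq A$ and apply
Lemma~\ref{lem:kernel} to the first $n_0$ samples outside $J$. Thus
$\PP(\Omega_1^c)\le CN^2e^{-cN}$.

Let $\Omega_2\subset\Omega_1$ be the event that, in addition, $d_m\ge1/2$ for all $m$ when
$J=\emptyset$. Applying Proposition~\ref{prop:flow}(iii) at the first failure gives
$\PP(\Omega_2^c)\le CN^{1-q/4}$. On $\Omega_2$ the samples are linearly independent. Leaving
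out samples can only increase $d_m$. Hence on $\Omega_2$ \emph{none} of the processes with
$|J|\le2$ is truncated.

Let $Q_J=A^{-1}|_{F_N}$ be the restricted inverse with the samples in $J$ left out. We
abbreviate $Q_{\{i\}}$ and $Q_{\{i,j\}}$ by $Q_i$ and $Q_{ij}$.

\begin{proof}[Proof of (a)]
By \eqref{eq:var}, the orthogonal projection onto $\{X_j:j\ne i\}^\perp$ is
$P_i=A^{1/2}Q_iA^{1/2}$. So $\ell_i=\ip{U_i}{Q_iU_i}$. The process with $J=\{i\}$ is
independent of $U_i$. By \eqref{eq:Qv} and Proposition~\ref{prop:flow}(ii) with $v=w=U_i$,
\[
\E\one_{\Omega_2}|\ell_i-1|^{q/2}\le CN^{-q/4}.
\]
We define $\Omega=\Omega_2\cap\{\min_i\ell_i\ge1/2\}$. A union bound gives
$\PP(\Omega^c)\le CN^{1-q/4}$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $J=\emptyset$, $y=(Y-\ip{X}{\bar\alpha})/\sqrt h$ and $\bar\theta=A^{-1/2}\bar\alpha$.
Then $N\E yU=\bar\theta-S\bar\theta=A\bar\theta$. Hence $\Phi_N(\varphi)$ differs from
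$|\bar\alpha+A^{1/2}\varphi|^2$ by a constant. The constraints in \eqref{eq:min} say that
$\bar\alpha+A^{1/2}\varphi$ interpolates the data. So
$\hat\alpha=\bar\alpha+A^{1/2}\varphi_N$ on $\Omega$, and
\[
\|\hat\alpha-\beta\|_H^2=\|\bar\alpha-\beta\|_H^2+2\ip{w}{\varphi_N}
+\ip{\varphi_N}{H_A\varphi_N},\qquad w=A^{1/2}H(\bar\alpha-\beta).
\]
We have $|w|^2\le\|H_A\|\,\|\bar\alpha-\beta\|_H^2$ and $\ip{U}{\cR(H_A)U}=\ip{X}{WX}/h$.
The claim follows from Proposition~\ref{prop:flow}(ii) and (iv).
\end{proof}

\begin{proof}[Proof of (c)]
Put $s=\sigma(X)/\sqrt h$ and normalize so that $\|s\|_{L_q}=1$. Let $B=N\E[s^2UU^T]$. Then
$B\preceq K^2S$ by \eqref{eq:weight}. The deterministic term in (c) is
$\tr(\cR(H_A)B)=\tr(H_A\cR B)$.

The conditional expectation, the deterministic term and the error bound are all linear in
$H_A$. By the spectral decomposition and homogeneity, it suffices to take $H_A=vv^T$ with
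$\|v\|_S\le1$ and to prove an error bound $CN^{-c}$. The deterministic term is then
$\mu=\ip{v}{\cR(B)v}\le K^2M$.

For $1\le|J|\le2$, let $x_J=v+\varphi_N^v$, computed with the samples in $J$ left out. This
vector is independent of those samples, and it equals $Q_Jv$ on $\Omega$. The process has
$\tau\le K$, so $\|x_J\|_S$ is bounded in $L_q$. For $i\ne j$ put
\[
T_i=Ns_i^2\ip{x_i}{U_i}^2,\qquad T_{ij}=Ns_i^2\ip{x_{ij}}{U_i}^2 .
\]
By (A1) and H\"older's inequality, these variables are bounded in $L_{q/4}$. On $\Omega$,
the $i$-th column of $\mathbf X^\dagger$ is $P_iX_i/|P_iX_i|^2$. Consequently
\begin{equation}\label{eq:loo}
\E\big[\|\hat\alpha\|_H^2\,\big|\,\mathbf X\big]=\frac1N\sum_{i\le N}\frac{T_i}{\ell_i^2}
\qquad\text{on }\Omega .
\end{equation}
On $\Omega$ we also have $|\ell_i^{-2}-1|\le C\min(|\ell_i-1|,1)$. By (a) and H\"older's
inequality, replacing each $\ell_i$ by $1$ in \eqref{eq:loo} costs at most $CN^{-c}$ in
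$L_1(\Omega)$. It remains to prove that $\E|N^{-1}\sum_iT_i-\mu|\le CN^{-c}$.

We claim that, for some $c_1=c_1(q)\in(0,1/2]$,
\begin{equation}\label{eq:two}
\E|\ip{x_{ij}}{Bx_{ij}}-\mu|\le CN^{-c_1},\qquad\E|T_i-T_{ij}|\le CN^{-c_1}.
\end{equation}
For the first bound, expand $x_{ij}=v+\varphi_N^v$ and note that $|Bv|\le K^2$.
Proposition~\ref{prop:flow}(ii), (iv) and \eqref{eq:Piv} bound the contribution of $\Omega$
by $C/\sqrt N$. The contribution of $\Omega^c$ is at most $C\PP(\Omega^c)^{1/2}$.

For the second bound, use \eqref{eq:rankone}. On $\Omega$ we have $\|Q_{ij}\|\le L$ and
$\ip{U_j}{Q_{ij}U_j}\ge\ell_j\ge1/2$. Hence $|x_i-x_{ij}|\le2L|\ip{x_{ij}}{U_j}|$ on
$\Omega$, and
\[
\E\|x_i-x_{ij}\|_S^2\le C/N+C\PP(\Omega^c)^{1/2}.
\]
Both vectors are independent of $X_i$, so
$\E|T_i-T_{ij}|\le K^2\,\E\|x_i-x_{ij}\|_S\|x_i+x_{ij}\|_S$. This proves \eqref{eq:two}.

Now truncate at $u=N^{c_1/2}$. Let $\tilde T_i=\min(T_i,u)-\mu$, and define $\tilde T_{ij}$
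in the same way. The truncation costs at most $Cu^{1-q/4}$ in $L_1$. By \eqref{eq:two},
\[
\E\tilde T_i\tilde T_j\le\E\tilde T_{ij}\tilde T_{ji}+CuN^{-c_1}\qquad(i\ne j).
\]
Given the other $N-2$ samples, $\tilde T_{ij}$ and $\tilde T_{ji}$ are independent and have
the same conditional mean $m_{ij}$. By \eqref{eq:two},
$\E|m_{ij}|\le C(N^{-c_1}+u^{1-q/4})$. Also $|m_{ij}|\le C(1+\|x_{ij}\|_S^2)$ is bounded in
$L_{q/2}$, and $q/2>2$. Interpolating between these two bounds gives
$\E\tilde T_{ij}\tilde T_{ji}=\E m_{ij}^2\le CN^{-c}$. Therefore
\[
\E\Big(\frac1N\sum_i\tilde T_i\Big)^2\le\frac{Cu^2}{N}+CuN^{-c_1}+CN^{-c},
\]
which is a negative power of $N$, as required.
\end{proof}

\section{Prediction error}\label{sec:pred}

Throughout this section $H=\Sigma$, so that $H_A=\E[h\,UU^T]$. By \eqref{eq:weight},
\eqref{eq:Rbounds} and the self-adjointness of $\cR$, every $y\in L_q$ satisfies
\begin{equation}\label{eq:second}
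N\,\E[y^2\ip{U}{\cR(H_A)U}]\le K^2M\|y\|_{L_q}^2\tr(H_AS).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $h_0=1/\|1/h\|_{L_{q/2}}$. By (A3) and \eqref{eq:weight}, $NH_A\preceq Ch_0S$ and
$N\E[UU^T/h]\preceq CS/h_0$. The inequality
\[
(\E\ip{U}{v}^2)^2\le\E[h\ip{U}{v}^2]\;\E[\ip{U}{v}^2/h]
\]
turns each upper bound into a lower bound for the other matrix. Thus
\begin{equation}\label{eq:comp}
H_A\asymp\frac{h_0}NS,\qquad N\,\E\frac{UU^T}h\asymp\frac S{h_0}.
\end{equation}

The conditional risk is the sum of the loss for the noiseless response $\ip{X}{\alpha^*}$
and the conditional risk for the response $\xi$. We treat the two terms separately.

For the noiseless response, $\bar\alpha=(I-A)\alpha^*$ and $y=\ip{U}{A^{1/2}\alpha^*}$. By
\eqref{eq:W}, the prediction of Theorem~\ref{thm:main}(b) with $\beta=\alpha^*$ is
$\ip{\alpha^*}{W\alpha^*}$. By \eqref{eq:comp},
\[
\tau^2\|H_A\|\le C\frac{h_0}{N}\|A^{1/2}\alpha^*\|_S^2\le C\|A\alpha^*\|_\Sigma^2 .
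\]
Since $\tr(H_AS)\le N\|H_A\|$, \eqref{eq:second} shows that
$\ip{\alpha^*}{W\alpha^*}\asymp\|A\alpha^*\|_\Sigma^2$. The error in (b) is at most
$CN^{-1/2}$ times this quantity.

For the noise, we use $\cR(H_A)\succeq H_A$, \eqref{eq:second} and \eqref{eq:comp}. They
give
\[
N\sigma^2\,\E\frac{\ip{X}{WX}}{h^2}\asymp\frac{\sigma^2}{h_0}\tr(H_AS)
\asymp\frac{\sigma^2\tr(S^2)}{N}.
\]
The error in Theorem~\ref{thm:main}(c) is at most $CN^{-c}$ times the middle term. Markov's
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:designs}]
Either hypothesis implies that $X\ne0$ almost surely. We look for $A$ in the form
$A=(I+\Sigma^{1/2}G\Sigma^{1/2})^{-1}$. With $B=\Sigma^{1/2}A\Sigma^{1/2}$ we have
$h=\ip{Z}{BZ}$, and \eqref{eq:tyler} becomes
\begin{equation}\label{eq:GB}
B=(\Sigma^{-1}+G)^{-1},\qquad G=N\,\E\frac{ZZ^T}{\ip{Z}{BZ}} .
\end{equation}
Start from $G_0=0$ and put $B_j=(\Sigma^{-1}+G_j)^{-1}$ and
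$G_{j+1}=N\E[ZZ^T/\ip{Z}{B_jZ}]$. The sequence $G_j$ increases. If it is bounded, its limit
solves \eqref{eq:GB}. The sequence $B_j$ decreases to a limit $B\succeq0$. Write
$x_j=\tr(B_j)/N$ and $x=\tr(B)/N$.

For $|v|=1$, the Cauchy--Schwarz inequality gives
\[
\E\frac{\ip{Z}{v}^2}{\ip{Z}{B_jZ}}\ge\frac1{\E[\ip{Z}{v}^2\ip{Z}{B_jZ}]}
\ge\frac1{K_0^4\tr B_j}.
\]
In other words,
\begin{equation}\label{eq:Glow}
G_{j+1}\succeq\frac{I}{K_0^4x_j}.
\end{equation}

\emph{Case (i).} Rescale $X$ so that $\kappa=1$. The function
\[
n(G)=\tr\big(G(\Sigma^{-1}+G)^{-1}\big)=p-\tr\big((I+\Sigma^{1/2}G\Sigma^{1/2})^{-1}\big)
\]
is strictly increasing in $G$, and $n(I)=N$. For every $j$ we have
$n(G_j)\le\tr(G_{j+1}B_j)=N$. So \eqref{eq:Glow} forces $x_j\ge K_0^{-4}$. It also gives
$\|B_{j+1}\|\le K_0^4x_j$. In the limit, $x\ge K_0^{-4}$ and $\tr B\ge NK_0^{-4}\|B\|$.

Thus Lemma~\ref{lem:neg} applies to $B$, for any fixed $s$ and large $N$. It yields
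\[
G_{j+1}\preceq N\,\E\frac{ZZ^T}{\ip{Z}{BZ}}\preceq\frac CxI .
\]
So a solution $G$ exists. It satisfies $n(G)=N$, which forces $C/x\ge1$. We conclude that
\begin{equation}\label{eq:facts}
G\asymp I,\qquad B\asymp D,\qquad\|h/N\|_{L_{q_0/2}}\le C,\qquad\|N/h\|_{L_s}\le C_s .
\end{equation}
This gives (A3). By H\"older's inequality, $\|\ip{Z}{v}/\sqrt h\|_{L_q}\le C|v|/\sqrt N$,
while the $L_2$ norm of the same variable is $\|v\|_G/\sqrt N$. This gives (A1).

For (A2), let $B'=\Sigma^{1/2}A^2\Sigma^{1/2}\preceq B\preceq CI$. Since
$A^{-1}-I\asymp\Sigma$, the eigenvalues $\mu_j$ of $A^{-1}-I$ satisfy
$\mu_j\asymp\lambda_j$. Therefore
\[
\tr B'\asymp\tr(A(I-A))=\sum_j\frac{\mu_j}{(1+\mu_j)^2}
\asymp\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}=N-\tr(D^2)\ge\gamma N .
\]
We have $\ip{U}{AU}=\ip{Z}{B'Z}/h$. By Lemma~\ref{lem:neg}, \eqref{eq:facts} and H\"older's
inequality, $\|1/\ip{U}{AU}\|_{L_2}\le C$. The Cauchy--Schwarz argument used for
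\eqref{eq:comp} then gives $\cT(A)\succeq cS$. Hence
$\cT(S)=S-\cT(A)\preceq(1-c)S$, and (A2) holds with $M=1+1/c$.

\emph{Case (ii).} Rescale $X$ so that $\sum_{j>k}\lambda_j=N$. Then
$\lambda_{k+1}\le\delta$. Suppose that $2\cL\delta\le1$. If $G_j\preceq2\cL I$, then
$\ip{Z}{B_jZ}\ge|X_{>k}|^2/2\ge N/(2\cL)$, and so $G_{j+1}\preceq2\cL I$. Thus a solution
$G\preceq2\cL I$ exists, and $h\ge N/(2\cL)$.

By \eqref{eq:Glow}, $Nx=\tr B\le kK_0^4x+N$. If $2\delta K_0^4\le1$, it follows that
$x\le2$ and $G\succeq I/(2K_0^4)$. As in case (i), (A1) and (A3) follow, with $K$ depending
only on $K_0$ and $\cL$. Finally, the $j$-th eigenvalue of $S$ is at most
$\min(1,2\cL\lambda_j)$. So $\tr(S^2)\le(1+4\cL^2)\delta N$, and \eqref{eq:auto} gives (A2)
when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Normalize $\kappa=1$ and keep the notation of \eqref{eq:GB} and \eqref{eq:facts}. Put
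$w=N/h$, so that $G=\E[wZZ^T]$. We have
\[
\Sigma^{1/2}(\bar\alpha-\alpha^*)=-B\Sigma^{-1/2}\alpha^*+B\,\E[w\zeta Z].
\]
The matrix $BD^{-1}=I+B(I-G)$ is bounded, and $|D\Sigma^{-1/2}\alpha^*|\to0$ by assumption.
So the first term tends to zero. The second term is bounded, and its squared norm is the
main term of \eqref{eq:limit}.

It follows that $Y-\ip{X}{\bar\alpha}$ is bounded in $L_{q_1}$. Fix $q\in(4,q_1)$. Then
$\tau\le C$ by H\"older's inequality, and $H_A\asymp S$ by \eqref{eq:comp}. The error in
Theorem~\ref{thm:main}(b) is therefore $O(N^{-1/2})$. By \eqref{eq:second}, the term
containing $W$ is at most $C\tr(S^2)/N\le C\tr(D^2)/N\to0$. This proves \eqref{eq:limit}.

Next, $B-D=B(I-G)D$ has trace norm at most $C\tr(D^2)=o(N)$. Hence
$\E|h-\ip{Z}{DZ}|=o(N)$. So \eqref{eq:shell} is equivalent to $w\to1$ in probability, and
in any case $\E[1/w]\to1$.

Suppose that $w\to1$ in probability. Then $w\to1$ in $L_4$ by \eqref{eq:facts}. For every
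admissible response,
\[
|\E[w\zeta Z]|=|\E[(w-1)\zeta Z]|\le\|w-1\|_{L_4}\|\zeta\|_{L_4}\to0,
\]
so overfitting is benign.

Conversely, suppose that overfitting is benign for all admissible responses. Since
$\lambda_2\ge1$, the matrix $B$ has orthonormal eigenvectors $u_1,u_2$ with eigenvalues at
least $c$. For $j=1,2$ put
\[
\zeta_j=w\ip{Z}{u_j}-\ip{Z}{Gu_j}.
\]
Then $\E\zeta_jZ=0$ and $\zeta_j$ is bounded in $L_{q_1}$. So a fixed multiple of $\zeta_j$
defines an admissible response. Moreover,
\[
\ip{u_j}{B\,\E[w\zeta_jZ]}\ge c\,\E\zeta_j^2 .
\]
By \eqref{eq:limit}, $\E\zeta_j^2\to0$.

Choose a four-dimensional subspace containing $u_1,u_2,Gu_1,Gu_2$, with an orthonormal
basis that starts with $u_1,u_2$. Every subsequence has a further subsequence along which
the coordinates of $Gu_1$ and $Gu_2$ converge, and along which $w$ and the four coordinates
of $Z$ converge jointly in law. Call the limit $(w_\infty,z)$. By SBA, $z\in\R^4$ has a
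bounded density. There are linear forms $l_1,l_2$ such that $w_\infty z_j=l_j(z)$ almost
surely.

The polynomial $z_2l_1(z)-z_1l_2(z)$ therefore vanishes almost surely, and hence
identically. So $l_1(z)=tz_1$ for some constant $t$, and $w_\infty=t$ almost surely. Since
$1/w$ is bounded in $L_2$ and $\E[1/w]\to1$, we have $t=1$. Thus $w\to1$ in probability.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why more than four moments?}

Theorem~\ref{thm:main} contains no small-ball hypothesis, yet it rules out samples that lie
very close to the span of the others. The condition $q>4$ is what makes this possible, and
the exponent cannot be lowered.

\begin{prop}
For every $N\ge2$ there is a design that satisfies \textup{(A1)--(A3)} with $q=4$, $K=3$ and
$M=2$, and has the following property. For $\alpha^*=0$ we have $\mathsf R=\sigma^2$. But
with probability at least an absolute constant, either $\mathbf X$ has rank less than $N$
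or $\E[\|\hat\alpha\|_\Sigma^2\,|\,\mathbf X]\ge N^2\sigma^2$.
\end{prop}

\begin{proof}
Let $p=2N$. There is a random vector $\epsilon\in\{-1,1\}^p$ with uniform, four-wise
independent coordinates that takes at most $Cp^2$ values \cite{ABI}. Obtain $X$ from
$\epsilon$ by multiplying one coordinate, chosen uniformly and independently, by $1+1/N$.

Then $|X|$ is constant and $\Sigma=(|X|^2/p)I\succeq I$. Hence $A=S=I/2$, $\cR(I)=2I$, and
$h$ is constant. Four-wise independence gives $\E\ip{X}{v}^4\le3(1+1/N)^4|v|^4$. So the
three conditions hold. As in Section~\ref{sec:example}, $\mathsf R=\sigma^2$.

By the birthday problem, with probability bounded below there are two samples with the same
sign vector and different modified coordinates. They satisfy $|X_i-X_j|^2=2/N^2$. Any
interpolant then has $|\hat\alpha|^2\ge N^2(\xi_i-\xi_j)^2/2$. Taking the conditional
expectation proves the claim.
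\end{proof}

\subsection{What is not covered}

The constants depend on $M$, so the results do not describe the risk at an interpolation
peak. The exponent $c$ in Theorem~\ref{thm:main}(c) has not been optimized, and under
concentration \cite{CM} obtains faster rates. We have not determined whether SBA allows the
moment exponent to be lowered from $4+\varepsilon$ to $2+\varepsilon$.

Within these limits, the results separate two roles that concentration has played in the
theory. For the designs of Theorem~\ref{thm:shell}, absorbing the noise needs no
concentration. However, the interpolant weights each sample by $1/h(X)$, which is
asymptotically the inverse of its squared distance to the span of the other samples.
Concentration is what makes these weights equal, and consistency depends on that only when
the linear model is misspecified.

\begin{thebibliography}{99}

\bibitem{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting
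property of the minimum $\ell_q$-norm interpolant estimator in regression problem via
feature space decomposition. arXiv:2610.24350, 2026.

\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm
for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.

\bibitem{BLLT} P.~L.~Bartlett, P.~M.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in
linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem{BS} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and
distributions. arXiv:2609.33675, 2026.

\bibitem{BC} F.~Benaych-Georges and R.~Couillet. Spectral analysis of the Gram matrix of
mixture models. \emph{ESAIM Probab. Stat.}, 20, 2016.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann.
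Statist.}, 52, 2024. arXiv:2210.08571.

\bibitem{DLLM} M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~W.~Mahoney. Precise expressions for
random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

\bibitem{EK} N.~El~Karoui. Concentration of measure and spectra of random matrices:
applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl.
Probab.}, 19, 2009.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem{GLS} G.~Gavrilopoulos, G.~Lecu\'e and Z.~Shang. A geometrical analysis of kernel
ridge regression and its applications. arXiv:2404.07709, 2024.

\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J.~Tibshirani. Surprises in
high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.

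\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a
random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.

\bibitem{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting
property of the minimum $\ell_2$-norm interpolant estimator and its universality.
arXiv:2203.05873, 2022.

\bibitem{Louart} C.~Louart. Resolvent convergence under heterogeneous second-moment profiles
and quadratic-form control. arXiv:2109.02644.

\bibitem{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance
matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem{Mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

\bibitem{MP} S.~Mendelson and G.~Paouris. Stable recovery and the coordinate small-ball
behaviour of random vectors. arXiv preprint, 2019.

\bibitem{MS} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge
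regression: deterministic equivalents, test error, and GCV estimator. arXiv preprint, 2024.

\bibitem{OT} E.~Ollila and D.~E.~Tyler. Regularized $M$-estimators of scatter matrix.
\emph{IEEE Trans. Signal Process.}, 62, 2014.

\bibitem{Shamir} O.~Shamir. The implicit bias of benign overfitting. \emph{J. Mach. Learn.
Res.}, 24, 2023.

\bibitem{Shang} Z.~Shang. Benign overfitting without concentration. arXiv preprint, January
2021.

\bibitem{SBP} Y.~Sun, P.~Babu and D.~P.~Palomar. Regularized Tyler's scatter estimator:
existence, uniqueness, and algorithms. \emph{IEEE Trans. Signal Process.}, 62, 2014.

\bibitem{TB} A.~Tsigler and P.~L.~Bartlett. Benign overfitting in ridge regression.
\emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Tyler} D.~E.~Tyler. A distribution-free $M$-estimator of multivariate scatter.
\emph{Ann. Statist.}, 15, 1987.

\end{thebibliography}
\end{document}
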